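\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cc}{\mathcal C}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1 step.}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\len}{len}

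\title{Rational approximation and conservative fields:\\
the exact scope of nonsmooth calculus\\ beyond stratification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
In this paper, we determine which primitives can be admitted into a nonsmooth calculus that includes optimization and expectation. A program is a function built from $C^\infty$ functions, Lipschitz definable functions and finitely many further convex or $C^2$ primitives, using composition, continuous selection, partial minimization and integration. We prove that all programs are path differentiable if and only if they all have the Morse--Sard property. Both statements hold exactly when the further primitives can be approximated by rational functions faster than every power of the degree, along some sequence of degrees. Under this condition, which is void when no primitive is added, the formal derivative of every program is a conservative field. On the algorithmic side, bounded runs of the stochastic gradient method then approach the critical set, and they converge for almost every linear perturbation of the objective. Finally, when the condition fails, the distance to a fat Cantor set is a program, and so is a $C^2$ function with an interval of critical values. No finite order of smoothness of the primitives prevents this.
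\end{quotation}

\section{Introduction}

\paragraph{Background and objectives.}
The usual convergence analysis of nonsmooth gradient methods rests on two properties. The first is a chain rule along curves, which says that the oracle is a selection of a conservative field \cite{BP}. The second is the Morse--Sard property, which says that the critical values form a null set. For functions definable in an o-minimal structure, both come from Whitney stratifications \cite{BDLS,DDKL,BP}.

Traor\'e \cite{T} showed that stratifications are not the whole explanation. The piecewise gradients of a continuous piecewise-$C^p$ function on $\R^m$ lie in a conservative field, whose critical values are null when $p\geq m$. Yet such a function need not be Whitney stratifiable, even for $p=\infty$. Conversely, the Euclidean norm in the plane is definable but not piecewise smooth. There are thus two good classes, and neither contains the other.

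Many objectives belong to neither. A population risk integrates a nonsmooth loss against a density that may be smooth without being definable. Adversarial training and multistage stochastic programming alternate integration with optimization. These operations do not preserve piecewise smoothness, and an abstract chain rule is too weak to handle them: the envelope formula for a path differentiable function can fail to be conservative \cite{P}.

We therefore pursue three objectives: (i) to construct one calculus that contains both classes and is stable under minimization and expectation; (ii) to prove convergence of stochastic gradient methods in it; and (iii) to decide exactly which other primitives can be added to it.

\paragraph{Results and related work.}
Let $\Phi$ be a finite family of weakly convex functions, for instance convex functions or the pieces of a piecewise-$C^2$ function. A $\Phi$-program is built from $\Phi$, smooth functions and definable functions by the four operations of Definition~\ref{def:program}. It carries the field obtained by differentiating each operation formally. Let $E_n(\varphi,Q)$ be the error of best uniform approximation of $\varphi$ on $Q$ by rational functions of degree at most $n$. Our main result, Theorem~\ref{thm:main}, states that the condition
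\begin{equation}\label{eq:RA}
\liminf_{n\to\infty}\ n^s\max_{\varphi\in\Phi}E_n\big(\varphi,[-R,R]^{m_\varphi}\big)=0
\qquad\text{for all }R,s>0
\end{equation}
is necessary and sufficient for each of the following to hold for all $\Phi$-programs: conservativity of the formal field, path differentiability, the Morse--Sard property, and convergence of the values along bounded gradient sequences. Here $m_\varphi$ is the number of variables of $\varphi$. Recall that $C^\infty$ functions are characterized by superpolynomial approximation by polynomials. The scope of nonsmooth calculus is found by replacing polynomials with rational functions, and the limit with a lower limit.

The case $\Phi=\varnothing$ meets the first objective. The closest earlier results treat the operations separately. Pauwels \cite{P} proved that the envelope formula is conservative for definable data, and Bolte, Pauwels and Traor\'e \cite{BPT} extended this to constrained problems. Both papers give counterexamples without definability. Bolte, Le and Pauwels \cite{BLP} proved that integration preserves conservativity. They obtained the Morse--Sard property for globally subanalytic losses and densities, by means of \cite{CM}. Morse--Sard theorems for selections and for minima of smooth functions appear in \cite{BDD,BDDR}. The results of \cite{T,BDD,BDDR} need only a finite order of smoothness, depending on the dimension. Example~\ref{ex:bad} shows that no finite order suffices for the whole calculus.

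Section~\ref{sec:algo} deals with the second objective. For the third, Section~\ref{sec:converse} proves the necessity of \eqref{eq:RA} for arbitrary locally Lipschitz primitives. We show that a primitive which resists rational approximation can be converted into an exact sawtooth of any frequency. The pathological programs are then built from these sawteeth.

Several ideas are borrowed. Deducing Sard theorems from semialgebraic approximation is due to Yomdin \cite{Y83,Y05}, and the subdivision in Lemma~\ref{lem:int} is in the spirit of \cite{Y08}. Testing conservativity on definable paths comes from \cite{P,DD}. The passage from free-knot splines to rational functions is classical in one variable \cite{PP}. The alternative between tameness and sawteeth is analogous to the dichotomies for expansions of the real field that do not define $\Z$ \cite{HM}. Our last construction uses the digit-reading device of Schoenberg \cite{Sch} to obtain a failure of Sard's theorem, as first exhibited by Whitney \cite{W}.

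\section{Preliminaries}

Measure always means Lebesgue measure, and a \emph{box} is a product of compact intervals. \emph{Definable} means definable in some o-minimal expansion of the real field, which may vary from one primitive to another. A function $\varphi\colon\R^m\to\R$ is \emph{weakly convex} if, on each box, $\varphi+\kappa\|\cdot\|^2$ is convex for some $\kappa\geq0$.

\subsection{Programs and their fields}

A \emph{field} is a graph-closed, locally bounded map $D\colon\R^m\rightrightarrows\R^m$ with nonempty convex values. We write $\crit D=\{x:0\in D(x)\}$. The field is \emph{conservative} for a locally Lipschitz $f$ if every Lipschitz (equivalently, absolutely continuous) curve $x$ satisfies, for almost all $t$,
\[
\frac{d}{dt}f(x(t))=\ip{u,\dot x(t)}\qquad\forall u\in D(x(t)).
\]
A function admitting a conservative field is \emph{path differentiable}. Its Clarke subdifferential $\partial^cf$ is then conservative \cite{BP}.

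\begin{definition}[Programs]\label{def:program}
Let $\Phi$ be a finite family of real-valued locally Lipschitz functions on Euclidean spaces. The \emph{primitives} are the pairs $(f,\partial^cf)$ with $f\in\Phi$ or $f$ of class $C^\infty$, and the definable pairs $(f,D)$ with $f$ locally Lipschitz and $D$ a conservative field for $f$. A \emph{$\Phi$-program} is a pair $(f,D)$ obtained from primitives by finitely many of the following operations.
\begin{enumerate}
\item[(O1)] \emph{Composition.} $f=g\circ h$ with $h=(h_1,\dots,h_q)$, and
\[
D(x)=\conv\Big\{\sum_i b_ia_i:\ b\in D_g(h(x)),\ a_i\in D_{h_i}(x)\Big\}.
\]
\item[(O2)] \emph{Selection.} $f$ is continuous, $f(x)\in\{g_1(x),\dots,g_q(x)\}$ for all $x$, and
\[
D(x)=\conv\bigcup\{D_{g_j}(x):g_j(x)=f(x)\}.
\]
\item[(O3)] \emph{Minimization.} $f(x)=\min_{y\in Y}g(x,y)$ with $Y=[0,1]^q$ and, with $N_Y$ the normal cone,
\[
D(x)=\conv\{u:\ y\in Y,\ g(x,y)=f(x),\ (u,v)\in D_g(x,y),\ -v\in N_Y(y)\}.
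\]
\item[(O4)] \emph{Integration.} $f(x)=\int_0^1g(x,t)\,dt$, and $D$ is the Aumann integral
\[
D(x)=\Big\{u:\ \ip{u,e}\leq\int_0^1\max_{(a,b)\in D_g(x,t)}\ip{a,e}\,dt\quad\forall e\Big\}.
\]
\end{enumerate}
\end{definition}

By (O2), a continuous piecewise-$C^\infty$ function is a $\varnothing$-program whose field contains the piecewise gradient of \cite{T}. Adversarial risks $x\mapsto\int\max_y g(x,y,\xi)\rho(\xi)\,d\xi$ over boxes are also $\varnothing$-programs when $g$ is the loss of a ReLU network and $\rho$ is smooth.

\begin{fact}\label{fact:clarke}
For every program $(f,D)$, the function $f$ is locally Lipschitz, $D$ is a field, and $\partial^cf\subset D$.
\end{fact}

This follows by induction from standard rules. See \cite[Theorem~2.3.9]{C} for (O1), \cite[Theorem~10.13]{RW} for (O3), and \cite[Theorem~2.7.2 and Proposition~2.3.16]{C} for (O4). For (O2), use \cite[Section~4.1]{S}, \cite[Theorem~2.5.1]{C}, and the equality $\nabla f=\nabla g_j$ almost everywhere on $\{f=g_j\}$.

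\subsection{Rational functions and semialgebraic sets}

A rational function of degree at most $n$ on a box is a quotient of polynomials of degree at most $n$ whose denominator does not vanish there. We call $\Phi$ \emph{rationally approximable} if it satisfies \eqref{eq:RA}, the empty maximum being zero.

We use two classical estimates. By Jackson's theorem, a function on an open cube with bounded derivatives up to order $r$ is within $O(n^{1-r})$ of a polynomial of degree $n$. By Newman's theorem \cite{N}, $E_n(|\cdot|,[-1,1])=O(e^{-\sqrt n})$.

A semialgebraic set has \emph{complexity} at most $N\geq2$ if it is a Boolean combination of sign conditions on at most $N$ polynomials of degree at most $N$. The complexity of a map is that of its graph. A \emph{path} is a continuous semialgebraic map on a compact interval. In the next statement, the exponents depend only on the number of variables, and never on the coefficients.

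\begin{fact}[{\cite[Chapters~5, 11 and 14]{BPR}}]\label{fact:sa}
\leavevmode
\begin{enumerate}
\item[(a)] A set defined by a prenex first-order formula involving at most $N$ polynomials of degree at most $N$ has complexity $N^{O(1)}$.
\item[(b)] Any $N$ sets of complexity at most $N$ admit an adapted cylindrical decomposition into $N^{O(1)}$ cells of complexity $N^{O(1)}$.
\end{enumerate}
\end{fact}

We use three standard consequences freely, for bounded objects of complexity at most $N$. First, a set-valued map has a selection of complexity $N^{O(1)}$ on its domain. Second, a set splits into $N^{O(1)}$ cells, in each of which any two points are joined by a path of complexity $N^{O(1)}$. Third, a function of one variable is $C^1$ and monotone between $N^{O(1)}$ breakpoints. In particular, the length $\len\gamma$ of a path is at most $N^{O(1)}$ times the diameter of its image.

\subsection{Technical results}

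Let $h$ be $C^j$ on an interval of length $\rho$, with $j\geq1$. The mean value theorem for the $j$-th finite difference gives
\begin{equation}\label{eq:diff}
\inf|h^{(j)}|\leq(2j/\rho)^j\sup|h|.
\end{equation}

Integrals of semialgebraic functions need not be semialgebraic. The next lemma shows that they are so up to an exponentially small error, at polynomial cost.

\begin{lemma}\label{lem:int}
Let $g\colon[0,1]^{d+1}\to[-2^N,2^N]$ have complexity at most $N$. Let $F\colon[0,1]^d\to\R$ be $2^N$-Lipschitz, with $|F(x)-\int_0^1g(x,t)\,dt|\leq\delta$ for all $x$. Then $F$ is uniformly within $\delta+2^{-N}$ of a semialgebraic function of complexity $N^{O(1)}$.
\end{lemma}

\begin{proof}
We proceed in three steps. The first two do not involve $F$.

\step{First} We construct a sum of $N^{O(1)}$ terms
\[
T(x,t)=\sum_ic_i(x)\,t^{k_i}\,\mathbf 1_{\{a_i(x)<t<b_i(x)\}}
\]
such that $\int_0^1|g-T|\,dt\leq2^{-4N}$ for all $x$ outside a null set of complexity $N^{O(1)}$. Here $0\leq a_i\leq b_i\leq1$, $k_i\leq N^{O(1)}$, $|c_i|\leq2^{N^{O(1)}}$, and $a_i,b_i,c_i$ have complexity $N^{O(1)}$.

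Take a cylindrical decomposition adapted to the polynomials in $(x,t,z)$ that define the graph of $g$, and to their $z$-derivatives. Over each open cell of the cube, $g$ is a continuous simple root of one such polynomial $P$. It is therefore smooth there, and implicit differentiation gives
\[
\partial_t^jg=\frac{P_j(x,t,g)}{\partial_zP(x,t,g)^{2j-1}},\qquad\deg P_j\leq2jN.
\]
Fix an integer $r\geq N$. Refine the decomposition of the cube so that $\partial_t^jg$ has constant sign on each open cell for all $j\leq r+1$. The number of cells and all complexities are $r^{O(1)}$.

Consider an open cell with fibers $(a(x),b(x))$. For $j\leq r$, the function $|\partial_t^jg|$ is monotone on each fiber. Applying \eqref{eq:diff} on the appropriate side of $t$, and using $(2j)^j\leq6^jj!$, we get
\begin{equation}\label{eq:cauchy}
|\partial_t^jg(x,t)|/j!\leq2^N(6/\rho)^j,\qquad\rho=\min\{t-a(x),\,b(x)-t\}.
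\end{equation}
Discard the fibers shorter than $2^{-r}$. Split $[2^{-r},1-2^{-r}]$ into $O(r)$ intervals $[\alpha,\beta]$ with $\beta-\alpha\leq\min\{\alpha,1-\beta\}/12$. On each strip $t\in a+(b-a)(\alpha,\beta)$, replace $g$ by its Taylor polynomial in $t$ of degree $r-1$ at the left endpoint. By \eqref{eq:cauchy}, the error is at most $2^{N-r}$ and the coefficients are at most $2^{O(r^2)}$.

Expanding each Taylor term into monomials produces $T$. Over the open base cells, the uncovered part of a fiber has length at most $r^{O(1)}2^{-r}$. Hence $\int_0^1|g-T|\,dt\leq r^{O(1)}2^{N-r}$, and we take for $r$ a large multiple of $N$.

\step{Second} A \emph{piecewise polynomial of size $M$} is a sum of at most $M$ terms $\mathbf 1_XP$, where $X$ has complexity at most $M$ and $\deg P\leq M$. By Fact~\ref{fact:sa}(b), it has complexity $M^{O(1)}$.

We claim that a function on a unit cube, of complexity at most $N$ and bounded by $2^N$, is within $2^{-N}$ of a piecewise polynomial of size $N^{O(1)}$ outside a set of measure at most $2^{-N}$. This is trivial in dimension zero. Assume it in dimension $d$. By Markov's inequality, $|g-T|\leq2^{-2N}$ outside a set of measure at most $2^{-2N}$. Approximating each $c_i$ by the induction hypothesis, with $N$ replaced by a large power of $N$, gives the claim in dimension $d+1$.

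\step{Third} Let $N_1$ be a large multiple of $N$, and construct $T$ with $N_1$ in place of $N$. Apply the second step, with a large power of $N_1$, to each term of
\[
\int_0^1T(x,t)\,dt=\sum_ic_i(x)\frac{b_i(x)^{k_i+1}-a_i(x)^{k_i+1}}{k_i+1}.
\]
The set where one of these approximations fails has complexity $N^{O(1)}$. We obtain a piecewise polynomial $\Pi$ and a set $X\subset[0,1]^d$, both of complexity $N^{O(1)}$, such that $X$ has measure at least $1-2^{-N_1}$ and $|F-\Pi|\leq\delta+2^{-N_1}$ on $X$. Every $x$ is within $O(2^{-N_1/d})$ of a point $x'\in X$, which we select semialgebraically. The function $x\mapsto\Pi(x')$ has the required properties.
\end{proof}

We also recall the conclusion of the ODE method.

\begin{fact}[{\cite{BHS}; see also \cite[Section~3.3]{BLP}}]\label{fact:ode}
Let $D$ be a conservative field for $f$ such that $f(\crit D)$ has empty interior. Let $x_{k+1}\in x_k-\alpha_k(D(x_k)+\eta_k)$ be a bounded sequence, with $\alpha_k>0$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Suppose that, for all $T>0$,
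\begin{equation}\label{eq:noise}
\lim_{k\to\infty}\ \sup_{l\geq k}\Big\{\Big\|\sum_{j=k}^l\alpha_j\eta_j\Big\|:\sum_{j=k}^l\alpha_j\leq T\Big\}=0.
\end{equation}
Then $(f(x_k))$ converges and all limit points of $(x_k)$ lie in $\crit D$.
\end{fact}

\section{Rational approximability characterizes the calculus}\label{sec:main}

We now state the main result and prove the sufficiency of \eqref{eq:RA}.

\begin{theorem}[Main result]\label{thm:main}
Let $\Phi$ be a finite, possibly empty, family of weakly convex functions. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Phi$ is rationally approximable.
\item[(ii)] For every $\Phi$-program $(f,D)$, the field $D$ is conservative for $f$.
\item[(iii)] For every $\Phi$-program $(f,D)$, the function $f$ is path differentiable.
\item[(iv)] For every $\Phi$-program $(f,D)$, the set $f(\crit D)$ has measure zero.
\item[(v)] For every $\Phi$-program $(f,D)$ and every bounded sequence $x_{k+1}\in x_k-\alpha_kD(x_k)$ with $\alpha_k>0$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$, the values $f(x_k)$ converge.
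\end{enumerate}
\end{theorem}

Assume (i) until the end of Proposition~\ref{prop:int}. A diagonal argument gives an infinite set $S$ of integers $n\geq2$ along which $E_n(\varphi,Q)=O(n^{-s})$ for all $\varphi\in\Phi$, all boxes $Q$ and all $s$. Sequences are indexed by $n\in S$. A numerical sequence is \emph{negligible} if it is $O(n^{-s})$ for every $s$. A sequence of semialgebraic sets or maps is \emph{moderate} if its complexity is $n^{O(1)}$.

\begin{definition}
A $1$-form $\omega$ with polynomial coefficients is \emph{null} on a bounded set $\Lambda$ if there is a uniformly bounded moderate sequence $A_n\supset\Lambda$, called a \emph{witness}, such that
\[
\sup\Big\{\Big|\int_\gamma\omega\Big|:\gamma\text{ is a path in }A_n\text{ of complexity at most }n^C\Big\}
\]
is negligible for every $C$. A pair $(f,D)$ is \emph{tempered} if, for every box $Q$, the form $\theta=dz-\ip{u,dx}$ is null on
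\[
\Lambda_Q(f,D)=\{(x,z,u):x\in Q,\ z=f(x),\ u\in D(x)\}.
\]
\end{definition}

We often cut a path at $n^{O(1)}$ points. By continuity, its integral is negligible as soon as the integrals over compact subintervals of the open pieces are uniformly negligible. We also use the following consequence of integration by parts. If two continuous rectifiable curves $\gamma,\gamma'$ lie in a fixed ball and $\|\gamma-\gamma'\|_\infty\leq\delta$, then
\begin{equation}\label{eq:compare}
\Big|\int_\gamma\theta-\int_{\gamma'}\theta\Big|=O\big(\delta(1+\len\gamma+\len\gamma')\big).
\end{equation}

\begin{lemma}\label{lem:rules}
Let $\Lambda,\Lambda'$ be bounded sets.
\begin{enumerate}
\item[(a)] A form that is null on $\Lambda$ and on $\Lambda'$ is null on every subset of $\Lambda\cup\Lambda'$.
\item[(b)] For a polynomial map $P$, the pullback $P^*\omega$ is null on $\Lambda$ if and only if $\omega$ is null on $P(\Lambda)$.
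\item[(c)] If $\omega,\omega'$ are null on $\Lambda$ and $p$ is a polynomial, then $p\,\omega+\omega'$ is null on $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the union of the witnesses, and cut a path into pieces that each lie in one of them.

For (b), let $A_n$ be a witness for $P^*\omega$. A moderate sequence of paths in $P(A_n)$ has moderate lifts to $A_n$, continuous outside $n^{O(1)}$ points. Thus $P(A_n)$ is a witness for $\omega$. Conversely, intersect the preimage of a witness for $\omega$ with a ball containing $\Lambda$.

For (c), intersect the witnesses. Along a path $\gamma$ of complexity at most $n^C$, the indefinite integral of $\omega$ is uniformly negligible, and $p\circ\gamma$ has variation $n^{O(1)}$. Integrate by parts.
\end{proof}

The next lemma passes from semialgebraic paths to arbitrary Lipschitz curves.

\begin{lemma}\label{lem:chain}
Suppose that $\theta$ is null on a bounded set $\Lambda\subset\R^m\times\R\times\R^m$.
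\begin{enumerate}
\item[(a)] The set $\{z:(x,z,0)\in\Lambda\text{ for some }x\}$ has measure zero.
\item[(b)] Let $(x,z)\colon[0,1]\to\R^{m+1}$ be Lipschitz. For almost every $t$, we have $\dot z(t)=\ip{u,\dot x(t)}$ for all $u$ such that $(x(t),z(t),u)\in\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_n$ be a witness. The set $A_n\cap\{u=0\}$ has $n^{O(1)}$ cells, and $z$ varies by a uniformly negligible amount on each. This proves (a).

For (b), fix an integer $k\geq1$. For $U\subset\R^m$, let $E(U)$ be the set of $t$ for which some $u_t\in U$ satisfies $(x(t),z(t),u_t)\in\Lambda$ and
\begin{equation}\label{eq:bad}
|z(t')-z(t)-\ip{u_t,x(t')-x(t)}|\geq|t'-t|/k\qquad\text{whenever }|t'-t|\leq1/k.
\end{equation}
Every point of differentiability at which the conclusion fails lies in $E(\R^m)$ for some $k$. So it suffices to prove that this set is null.

Let $U$ be a ball of diameter $\delta$ and $I$ an interval of length $\rho\leq1/k$. Choose a ball $B\supset x(I)$ of radius $O(\rho)$, and split $A_n\cap(B\times\R\times U)$ into $n^{O(1)}$ cells. Suppose that the points of $\Lambda$ attached to $t,t'\in E(U)\cap I$ lie in the same cell. Join them in it by a path $\gamma$ of complexity $n^{O(1)}$. The $x$-component of $\gamma$ has length at most $n^{O(1)}\rho$, and its $u$-component stays within $\delta$ of $u_t$. Hence the left side of \eqref{eq:bad} is at most $|\int_\gamma\theta|+n^{O(1)}\delta\rho$.

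It follows that $E(U)\cap I$ is covered by $n^c$ intervals of length $n^c\delta\rho+\nu_n$. The exponent $c\geq1$ and the negligible sequence $\nu_n$ do not depend on $U$ or $I$.

Take $\delta=n^{-4c}$. Starting from $k$ intervals of length $1/k$, apply this covering $2m+1$ times in succession. For large $n$, the term $\nu_n$ is dominated at every stage, so each stage replaces an interval of length $\rho$ by $n^c$ intervals of length $2n^{-3c}\rho$. Thus $E(U)$ has outer measure at most $(2n^{-2c})^{2m+1}$. The possible values of $u$ are covered by $O(n^{4cm})$ balls $U$. Hence $E(\R^m)$ has outer measure $O(n^{-2c})$, and we let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:prim}
Every primitive is tempered.
\end{lemma}

\begin{proof}
Fix a box $Q$. First let $f$ be smooth or belong to $\Phi$. By Jackson's theorem or the choice of $S$, there are rational $f_n$ of degree at most $n$ with $|f-f_n|\leq\delta_n$ on $Q$, where $\delta_n>0$ is negligible. Let $L$ and $\kappa$ be Lipschitz and weak convexity constants near $Q$. Let $A_n$ consist of the $(x,z,u)$ with $x\in Q$, $\|u\|\leq L$, $|z-f_n(x)|\leq\delta_n$ and
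\[
f_n(y)\geq z+\ip{u,y-x}-\kappa\|y-x\|^2-\delta_n\qquad\forall y\in Q.
\]
This moderate sequence contains $\Lambda_Q(f,\partial^cf)$. Any two points of $A_n$ satisfy
\[
z'-z-\ip{u,x'-x}\geq-\kappa\|x'-x\|^2-2\delta_n.
\]
So the integral of $\theta$ over an arc of length at most $\sqrt{\delta_n}$ is at least $-(\kappa+3)\delta_n$. Cutting a path $\gamma$ into such arcs gives $\int_\gamma\theta\geq-(\kappa+3)(\delta_n+\sqrt{\delta_n}\len\gamma)$. The reversed path gives the matching upper bound.

Now let $(f,D)$ be a definable primitive. By the parametrization theorem \cite[Theorem~2.3]{PW}, for every $r$ the bounded definable set $\Lambda_Q(f,D)$ is a finite union of images of $C^r$ maps $\psi\colon(0,1)^d\to\R^{2m+1}$ with bounded derivatives up to order $r$. Here $d$ is the dimension of the set. Let $r=r(n)$ tend to infinity so slowly that, for large $n$, the number of maps, their Lipschitz constants and their Jackson constants are at most $n$. Each $\psi$ is then within $\delta_n=n^{2-r(n)}$ of a polynomial map $\psi_n$ of degree $n$.

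Let $A_n$ be the union of the sets $\psi_n((0,1)^d)+\{w:\|w\|\leq\delta_n\}$. After cutting, a path in $A_n$ of complexity at most $n^C$ is within $2\delta_n$ of curves $\psi\circ c$, where $c$ is a path of complexity $n^{O(1)}$. These curves have length $n^{O(1)}$, and $\int_{\psi\circ c}\theta=0$ by conservativity. We conclude with \eqref{eq:compare}.
\end{proof}

\begin{lemma}\label{lem:ops}
Operations \textup{(O1)}, \textup{(O2)} and \textup{(O3)} preserve tempered pairs.
\end{lemma}

\begin{proof}
In each case we work on the bounded set of tuples that appear in the definition of the operation, with $x\in Q$. We pull the known null forms back to this set, combine them, and push the result forward, using Lemma~\ref{lem:rules}.

Convex hulls may be ignored. Indeed, by Carath\'eodory's theorem it suffices to use the identity
\[
dz-\Big\langle\sum_{i=0}^m\lambda_iu_i,dx\Big\rangle=\sum_{i=0}^m\lambda_i(dz-\ip{u_i,dx}),\qquad\lambda_0=1-\sum_{i\geq1}\lambda_i.
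\]
For (O1), with $y=h(x)$ and $z=g(y)$, use
\[
dz-\Big\langle\sum_ib_ia_i,dx\Big\rangle=(dz-\ip{b,dy})+\sum_ib_i(dy_i-\ip{a_i,dx}).
\]
For (O2), use Lemma~\ref{lem:rules}(a). For (O3), the form $dz-\ip{u,dx}-\ip{v,dy}$ is null. The tuples lie in the algebraic set $\{v_iy_i(1-y_i)=0\ \forall i\}$, and $\ip{v,dy}$ vanishes along every path in that set. Thus $\ip{v,dy}$ is null, and so is $dz-\ip{u,dx}$.
\end{proof}

\begin{proposition}\label{prop:int}
Operation \textup{(O4)} preserves tempered pairs.
\end{proposition}

\begin{proof}
Let $(g,D_g)$ be tempered, and fix a box $Q\subset\R^m$. Let $A_n$ be a witness over $Q'=Q\times[0,1]$, with coordinates $(x,t,z,u,v)$. We may assume that $(x,t)\in Q'$ on $A_n$.

\step{First} We approximate $g$ uniformly. Let $A_n'$ be the projection of $A_n$ to $(x,t,z)$. A vertical segment in $A_n'$ lifts piecewise to paths in $A_n$ along which $x$ and $t$ are constant. So the vertical fibers of $A_n'$ have measure at most some negligible $\delta_n$. We may assume $\delta_n\geq2^{-n}$.

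Take a cylindrical decomposition adapted to $A_n'$ and a base cell $E\subset Q'$. Call a band over $E$ \emph{free} if it misses $A_n'$. The lowest band is free. The graph of $g|_E$ is connected and contained in $A_n'$, so it lies on one side of each free band. Define $g_n$ on $E$ as the upper boundary of the highest free band below this graph. The vertical segment from $g_n$ to $g$ lies in $A_n'$ up to finitely many points. Hence $g_n$ is moderate and $|g-g_n|\leq\delta_n$.

Intersecting $A_n$ with $\{|z-g_n(x,t)|\leq\delta_n\}$, we may now assume that $|z-g(x,t)|\leq2\delta_n$ on $A_n$.

\step{Second} For $(x,t)\in Q'$ and $e\in[-1,1]^m$, set
\[
h_n(x,t,e)=\sup\big\{\ip{u,e}-\|x-x'\|/\delta_n:(x',t,z,u,v)\in A_n\big\}.
\]
These functions are moderate, uniformly bounded and $O(2^n)$-Lipschitz in $(x,e)$. They dominate $\max_{(a,b)\in D_g(x,t)}\ip{a,e}$.

Let $x\colon[0,1]\to Q$ be a path of complexity at most $n^C$. Let $e(s)$ be its unit tangent, set to zero where it is undefined. We claim that
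\begin{equation}\label{eq:fiber}
\int_0^1h_n(x(s),t,e(s))\|\dot x(s)\|\,ds\leq g(x(1),t)-g(x(0),t)+\nu_n,
\end{equation}
with $\nu_n$ negligible and independent of $t$ and of the path.

Select $w(s)=(x'(s),t,z(s),u(s),v(s))\in A_n$, of complexity $n^{O(1)}$, attaining the supremum up to $\delta_n$. Then $\|x-x'\|=O(\delta_n)$, and the left side of \eqref{eq:fiber} is at most $\int\ip{u,dx}+\delta_n\len x$. On a compact interval of continuity of $w$, compare $w$ with the curve
\[
s\mapsto\big(x(s),t,g(x(s),t),u(s),v(s)\big).
\]
The two curves are $O(\delta_n)$-close and have length $n^{O(1)}$. By \eqref{eq:compare}, the integral of $\ip{u,dx}$ on this interval differs negligibly from the increment of $g(x(\cdot),t)$. Summing over the $n^{O(1)}$ pieces proves \eqref{eq:fiber}.

\step{Third} Put $H_n=\int_0^1h_n\,dt$. Apply Lemma~\ref{lem:int} to $g_n$ and $h_n$, after rescaling the boxes. It gives moderate $f_n$ and $\widetilde H_n$ with $|f-f_n|\leq2\delta_n$ and $|H_n-\widetilde H_n|\leq\delta_n$. The sets
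\[
B_n=\big\{(x,z,u):x\in Q,\ |z-f_n(x)|\leq2\delta_n,\ \ip{u,e}\leq\widetilde H_n(x,e)+\delta_n\ \ \forall e\in[-1,1]^m\big\}
\]
are moderate, uniformly bounded, and contain $\Lambda_Q(f,D)$. Along a moderate sequence of paths in $B_n$, integrating \eqref{eq:fiber} in $t$ yields
\[
\int\ip{u,dx}\leq\int_0^1\big(H_n(x,e)+2\delta_n\big)\|\dot x\|\,ds\leq z(1)-z(0)+\nu_n+2\delta_n\len x+8\delta_n.
\]
The reversed paths give the opposite inequality. So $B_n$ is a witness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i). Every $\Phi$-program is tempered by Lemmas~\ref{lem:prim} and~\ref{lem:ops} and Proposition~\ref{prop:int}. Lemma~\ref{lem:chain} gives (ii) and (iv). Then (iii) is immediate, and (v) follows from Fact~\ref{fact:ode}.

If (i) fails, apply Theorem~\ref{thm:converse} below, whose proof is independent of this section. Its part (a) contradicts (iv), and its part (b) contradicts (ii) and (iii). Its part (c) contradicts (v), because a sequence $x_{k+1}=x_k\pm1/(k+3)$ can sweep back and forth across $[0,1]$ forever.
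\end{proof}

\begin{example}
Let $(q_j)$ be dense in $[0,1]$, and let $\varphi(t)=\sum_j2^{-j}|t-q_j|$. Newman's theorem, applied to the first $k$ terms, gives $E_{k^2}(\varphi,Q)=O(e^{-\sqrt k})$. So this convex function is an admissible primitive. Its kinks are dense in $[0,1]$, so it is neither piecewise smooth nor Whitney stratifiable.
\end{example}

\begin{example}\label{ex:bad}
For $p\geq2$, the function $\varphi(t)=t^{2p+1}\sin(1/t)$ is $C^p$, and analytic outside the origin. It alternates in sign at $n+2$ points of $[0,1]$ where $|\varphi|\geq cn^{-2p-1}$. A nonzero rational function of degree $n$ has at most $n$ zeros, so $E_n(\varphi,[0,1])\geq cn^{-2p-1}$. This single primitive therefore destroys all of (ii)--(v).
\end{example}

\begin{remark}
Sufficiency requires some first-order hypothesis, such as weak convexity. Consider a sum of disjoint tents with slopes $\pm1$, the $j$-th of height at most $2^{-j}$, accumulating at every point of a fat Cantor set. It satisfies \eqref{eq:RA} by Newman's theorem. However, its Clarke subdifferential is $[-1,1]$ on a set of positive measure.
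\end{remark}

\section{Algorithmic application}\label{sec:algo}

Let $\Phi$ be a rationally approximable finite family of weakly convex functions. We consider the minimization of
\[
f(x)=\frac1I\sum_{i=1}^I\int_{[0,1]^q}g_i(x,\xi)\rho_i(\xi)\,d\xi,
\]
where the losses $g_i$ and the probability densities $\rho_i$ are $\Phi$-programs. Finite sums correspond to $q=0$. Let $D$ be the field of $f$ given by (O1) and (O4). Let $\widetilde\nabla g_i$ be a Borel selection of the $x$-component of $D_{g_i}$. Given $v\in\R^m$, the stochastic gradient method for $f_v=f-\ip{v,\cdot}$ is
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\alpha_k\big(\widetilde\nabla g_{i_k}(x_k,\xi_k)-v\big).
\end{equation}
The pairs $(i_k,\xi_k)$ are independent, $i_k$ is uniform, and $\xi_k$ has density $\rho_{i_k}$ given $i_k$. We assume $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\alpha_k=o(1/\log k)$.

\begin{theorem}[Critical limit points]\label{thm:sgd}
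Let $v,x_0\in\R^m$. Almost surely on the event that the sequence \eqref{eq:sgd} is bounded, $(f_v(x_k))$ converges and every limit point $x$ satisfies $v\in D(x)$.
\end{theorem}

\begin{proof}
By (O1) and (O4), the conditional mean of $\widetilde\nabla g_{i_k}(x_k,\xi_k)$ belongs to $D(x_k)$. Let $\eta_k$ be the deviation from this mean. For each integer $R$, the variables $\eta_k\mathbf 1_{\{\|x_k\|\leq R\}}$ are bounded martingale differences. They satisfy \eqref{eq:noise} almost surely, by \cite[Proposition~4.4]{B}. Since $(f_v,D-v)$ is a $\Phi$-program, Theorem~\ref{thm:main} and Fact~\ref{fact:ode} apply.
\end{proof}

\begin{theorem}[Convergence of the iterates]
For almost every $v$ and for every $x_0$, the sequence \eqref{eq:sgd} converges almost surely on the event that it is bounded.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sgd}, it suffices to show that, for almost every $v$, the function $f_v$ is injective on $\{x:v\in D(x)\}$.

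Fix a box $Q$. Consider the tuples $(x,x',z,z',v)$ with $x,x'\in Q$, $z=f(x)$, $z'=f(x')$ and $v\in D(x)\cap D(x')$. With $w=z-z'-\ip{v,x-x'}$, we have
\[
dw-\ip{x'-x,dv}=(dz-\ip{v,dx})-(dz'-\ip{v,dx'}).
\]
Since $(f,D)$ is tempered, Lemma~\ref{lem:rules} shows that $\theta$ is null on the compact set $\Lambda$ of the resulting triples $(v,w,x'-x)$.

For each coordinate $j$, consider the $\sigma$-compact set of those $v$ for which some $(v,0,y)\in\Lambda$ has $y_j\neq0$. Apply Lemma~\ref{lem:chain}(b) to the curves $t\mapsto(v_0+te_j,0)$. It shows that this set is null on every line parallel to $e_j$, hence null by Fubini's theorem. Outside these $m$ sets, $w=0$ forces $x=x'$. A countable family of boxes completes the proof.
\end{proof}

\section{Slow approximation and the breakdown of the calculus}\label{sec:converse}

In this section the primitives are only assumed to be locally Lipschitz.

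\begin{theorem}\label{thm:converse}
Let $\Phi$ be a finite family of locally Lipschitz functions that is not rationally approximable. Then the $\Phi$-programs include:
\begin{enumerate}
\item[(a)] for each integer $p\geq1$, a $C^p$ function $F$ on some $\R^d$ with $F(\{\nabla F=0\})=[0,1]$;
\item[(b)] the distance to a nowhere dense compact subset of $\R$ of measure one, which is not path differentiable;
\item[(c)] a pair $(f,D)$ on $\R$ with $f(x)=x$ and $[-1,1]\subset D(x)$ for all $x\in[0,1]$.
\end{enumerate}
\end{theorem}

Let $\Cc$ be the class of functions generated by $\Phi$ and the $C^\infty$ functions under (O1), (O3) and (O4). It contains $\min\{a,b\}=\min_{y\in[0,1]}(ya+(1-y)b)$, and hence maxima and absolute values. All our examples lie in $\Cc$.

\begin{definition}
A \emph{family} is a set of pairs $(\eps,g)$, where $\eps\in(0,1/2]$ is the \emph{scale} and the functions $g$ are defined on a common box. It is \emph{expressible} if there are $G\in\Cc$, $K\geq0$ and a box $P$ such that each member satisfies $g=\eps^{-K}G(\cdot,\pi)$ for some $\pi\in P$.
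\end{definition}

The members of an expressible family have sup norms and Lipschitz constants at most $\eps^{-O(1)}$. Operations on families are performed between members of equal scale.

\begin{lemma}\label{lem:express}
\leavevmode
\begin{enumerate}
\item[(a)] Constants of size at most $\eps^{-O(1)}$ are expressible. Expressibility is preserved by finite unions, sums, products, minima and maxima. It is also preserved by freezing a variable, and by minimizing, maximizing or integrating over one.
\item[(b)] If $g,h_1,\dots,h_q$ are expressible and $h=(h_1,\dots,h_q)$ maps into the domain of $g$, then $g\circ h$ is expressible.
\item[(c)] Let $\mu(x,t)$, $t\in[0,1]$, be expressible, with $\mu(x,t')-\mu(x,t)\geq\eps^K(t'-t)$ for $t'\geq t$. Then $\tau(x)=\min(\{t:\mu(x,t)\geq0\}\cup\{1\})$ is expressible. In particular, $1/g$ is expressible if $g\geq\eps^K$ is.
\item[(d)] If $\{(3^{-j-1},g_j):j\geq0\}$ is expressible, there is $K$ such that $\sum_ja_jg_j$ is the restriction of a function in $\Cc$ whenever $0\leq a_j=O(3^{-Kj})$.
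\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a multiplicative parameter allows us to increase $K$, so two families may share the same exponent. Their union is expressed by $\lambda G_1+(1-\lambda)G_2$. The other assertions are immediate.

For (b), let $G\in\Cc$ be $L$-Lipschitz on a box $Y\times P$. The function
\[
\widehat G(s,w,\pi)=\min_{y\in Y}\big(sG(y,\pi)+L\|sy-w\|_1\big)
\]
belongs to $\Cc$, and
\begin{equation}\label{eq:persp}
\widehat G(s,sy,\pi)=sG(y,\pi)\qquad(s\geq0,\ y\in Y,\ \pi\in P).
\end{equation}
If $g=\eps^{-K}G(\cdot,\pi)$ and $h=\eps^{-K}H(\cdot,\pi')$, then $g\circ h=\eps^{-2K}\widehat G(\eps^K,H(\cdot,\pi'),\pi)$.

For (c), we have
\[
\tau(x)=\min\Big\{1,\ \min_{t\in[0,1]}\big(t+\eps^{-K}\max\{0,-\mu(x,t)\}\big)\Big\}.
\]
The choice $\mu=tg-\eps^K$ gives $\tau=\eps^K/g$.

For (d), write $g_j=3^{K_0(j+1)}G(\cdot,\pi_j)$ and take $K=K_0+1$. Then $s_j=3^{K_0(j+1)}a_j=O(3^{-j})$. Let $b_j\geq0$ be rescaled copies of one smooth bump, with integral one and support in $(\frac1{j+2},\frac1{j+1})$. Each derivative of $b_j$ grows polynomially in $j$. Hence $s=\sum s_jb_j$ and $w=\sum s_jb_j\pi_j$ are $C^\infty$.

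Use \eqref{eq:persp} with the two arguments of $G$ exchanged, and substitute $s(t)$ and $w(t)$. Since the supports are disjoint, we obtain a function of $\Cc$ equal to $\sum_js_jb_j(t)G(x,\pi_j)$ for $x$ in the box. Integrate in $t$.
\end{proof}

For a function $q$ on an interval, let $\osc q$ be the largest $N$ for which there are $t_1<t_1'<\dots<t_N<t_N'$ with $q(t_i)\leq0$ and $q(t_i')\geq1$. Given an expressible family $\mathcal G$ of functions of one variable, $\eta>0$ and $\eps_0\in(0,1/2]$, put
\[
\Gamma(\mathcal G,\eta,\eps_0)=\{\eps\in(0,\eps_0):\osc q\leq\eps^{-\eta}\text{ for all }(\eps,q)\in\mathcal G\}.
\]
We call $\Cc$ \emph{wild} if one of these sets is empty. A property holds \emph{for most $\eps$} if it holds on one of these sets. Rescaling the intervals and taking a union of families shows that the intersection of two such sets contains a third. Thus, when $\Cc$ is not wild, finitely many properties that hold for most $\eps$ hold together at arbitrarily small scales.

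\begin{proposition}\label{prop:rational}
If $\Cc$ is not wild, then $\Phi$ is rationally approximable.
\end{proposition}

\begin{proof}
We prove the following claim by induction on $d$. \emph{Given an expressible family on $[0,1]^d$ and $K,\eta>0$, for most $\eps$ every member of scale $\eps$ is within $\eps^K$ of a rational function of degree at most $\eps^{-\eta}$.}

This implies \eqref{eq:RA}. Indeed, apply it to each $\varphi\in\Phi$ on a rescaled cube, viewed as a constant family, with $K=1$ and $\eta=1/(2s)$, and take $n=\lfloor\eps^{-\eta}\rfloor$.

The case $d=0$ is trivial. For $d\geq1$, write a member as $g(x,t)$ with $t\in[0,1]$. We may assume $|g|\leq1$ and $\eta<1/5$, and it suffices to obtain degree $\eps^{-5\eta}$. Put $\delta=\eps^{K+1}$, and fix an integer $r\geq2$ with $\delta^{-1/r}\leq\eps^{-\eta}$.

\step{First} We define a local length scale. Extend $g$ constantly in $t$ on each side of $[0,1]$, and replace it by
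\[
\int_{[0,1]^r}g\big(x,t+\sigma(s_1+\dots+s_r)\big)\,ds,
\]
where $\sigma$ is a large power of $\eps$. This changes $g$ by at most $\delta$. The new $g$ is $C^r$ in $t$. Its derivatives $\partial_t^ig$, $i\leq r$, are averages of difference quotients, so they are expressible for $t\in[-1,2]$.

For $t\in[0,1]$, let $\ell=\ell(x,t)\in(0,1]$ be the solution of
\begin{equation}\label{eq:ell}
\ell^{\,r}\max_{|s|\leq1}|\partial_t^rg(x,t+s\ell)|+\delta\ell=\delta.
\end{equation}
The left side increases in $\ell$ with slope at least $\delta$. So $\ell$ is expressible by Lemma~\ref{lem:express}(c), and $\ell\geq\eps^{O(1)}$. The left side is also monotone under inclusion of the intervals $[t-\ell,t+\ell]$. Hence $\ell$ is $1$-Lipschitz in $t$.

\step{Second} Put $\mu(x,t)=\int_0^tds/\ell(x,s)$. This function is expressible, with slope at least one in $t$. We show that, for most $\eps$,
\begin{equation}\label{eq:mass}
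\mu(x,1)\leq\eps^{-3\eta}\qquad\text{for all }x.
\end{equation}
Let $0<\rho\leq1/2$ and $\lambda=\delta/(2\rho^r)\geq\delta$. If $\ell(x,t)\leq\rho$, then \eqref{eq:ell} gives a point within $\rho$ of $t$ where $|\partial_t^rg|\geq\lambda$.

The functions $t\mapsto(2/\lambda)|\partial_t^rg(x,t)|-1$ on $[-1,2]$, indexed by $g$, $x$ and $\lambda\geq\delta$, form one expressible family. So for most $\eps$, at most $\eps^{-\eta}+1$ components of $\{t:|\partial_t^rg|>\lambda/2\}$ contain a point where $|\partial_t^rg|\geq\lambda$. By \eqref{eq:diff}, each has length at most $2r(2/\lambda)^{1/r}=O(\rho\,\eps^{-\eta})$. Therefore $\{t:\ell(x,t)\leq\rho\}$ has measure $O(\rho\,\eps^{-2\eta})$. Summing over the $O(\log(1/\eps))$ relevant dyadic values of $\rho$ gives \eqref{eq:mass}.

\step{Third} We place knots by equidistributing $\mu$. Let $M=\lceil2\eps^{-3\eta}\rceil$ and
\[
\tau_j(x)=\min\big(\{t:\mu(x,t)\geq j/2\}\cup\{1\}\big),\qquad0\leq j\leq M.
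\]
These functions form one expressible family. We have $\tau_0=0$, and $\tau_M=1$ under \eqref{eq:mass}. Since $\ell$ is $1$-Lipschitz, $\mu$ increases by at least $1/2$ on any interval $[t,t+\ell(x,t)]\subset[0,1]$. Thus $\tau_{j+1}-\tau_j\leq\ell(x,\tau_j)$.

Let $w_j=(t-\tau_j)_+-(t-\tau_{j+1})_+$. Then $g(x,t)-g(x,0)$ is the sum of the increments $g(x,\tau_j+w_j)-g(x,\tau_j)$. Taylor's formula and \eqref{eq:ell} yield
\[
\Big|g(x,t)-g(x,0)-\sum_{j=0}^{M-1}\sum_{i=1}^{r-1}\frac{\partial_t^ig(x,\tau_j(x))}{i!}\,w_j^{\,i}\Big|\leq M\delta.
\]
The functions $g(\cdot,0)$, $\tau_j$ and $\partial_t^ig(\cdot,\tau_j(\cdot))$ form an expressible family in $d-1$ variables. By induction, for most $\eps$ they can be replaced by rational functions of degree at most $\eps^{-\eta}$, with error any prescribed power of $\eps$. Newman's theorem replaces the positive part on $[-2,2]$ with the same accuracy and degree $O(\log^2(1/\eps))$.

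Since all coefficients are at most $\eps^{-O(1)}$, the total error can be made at most $\eps^K$ for small $\eps$. The resulting degree is $O(M\eps^{-\eta}\log^2(1/\eps))$, which is at most $\eps^{-5\eta}$ for small $\eps$.
\end{proof}

In the remaining case, irregular oscillations can be made exactly periodic.

\begin{proposition}\label{prop:saw}
If $\Cc$ is wild, then the functions $\chi_j(x)=\dist(3^jx,2\Z)$ on $[0,1]$, with scales $3^{-j-1}$ for $j\geq0$, form an expressible family.
\end{proposition}

\begin{proof}
For every $\eps<\eps_0$, some fixed expressible family has a member $q$ of scale $\eps$ with $N=\osc q>\eps^{-\eta}$. By an affine substitution, assume that $q$ is defined on $[0,1]$, with $t_1=0$ and $t_N'=1$. Average $q$ once, as in the preceding proof, changing it by at most $1/10$. Then $q$ is $C^1$ and $q'$ is expressible. In particular $q'$ is $L$-Lipschitz for an integer $1\leq L\leq\eps^{-O(1)}$.

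Split $[0,1]$ into $10L$ equal intervals. On those that contain a zero of $q'$ we have $|q'|\leq1/10$, so their images have total length at most $1/10$. Put $\sigma=1/(100L)$. The set of $c$ for which $[c,c+\sigma]$ meets these images has measure at most $1/5$. Choose $c\in[1/3,2/3]$ outside it, and define
\[
y=\min\big\{1,\max\{0,(q-c)/\sigma\}\big\},\qquad w=3y^2-2y^3,\qquad V(t)=\int_0^t|w'|.
\]
The function $w$ is $C^1$, with $w'=6y(1-y)q'/\sigma$. So $w$ and $V$ are expressible.

We have $w(t_i)=0$ and $w(t_i')=1$, and $w'\neq0$ wherever $0<w<1$. Thus $w$ consists of finitely many complete monotone passages between $0$ and $1$, separated by intervals of constancy. Consequently $w=\dist(V,2\Z)$ and $V(1)\geq N$. For $0\leq a\leq\eps^{-\eta}$ and $x\in[0,1]$, it follows that
\[
\dist(ax,2\Z)=\min_{t\in[0,1]}\big(w(t)+|V(t)-ax|\big).
\]
Take $a=3^j$ and $\eps=\frac12\eps_03^{-j/\eta}$. Since $1/\eps$ is at most a fixed power of $3^{j+1}$, the result follows.
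\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By Proposition~\ref{prop:rational}, $\Cc$ is wild, so Proposition~\ref{prop:saw} applies. Let $\beta\colon\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put $\beta_j=\beta\circ\chi_j$, extended constantly on each side of $[0,1]$. Each $\beta_j$ is smooth, with $\|\beta_j^{(k)}\|_\infty=O(3^{jk})$.

Let $Z$ be the middle-thirds Cantor set, and let $x=\sum_{j\geq0}2a_j3^{-j-1}\in Z$ with $a_j\in\{0,1\}$. Then $\chi_j(x)\in2a_j/3+[0,1/3]$. Hence $\beta_j(x)=a_j$ and $\beta_j'(x)=0$.

Given weights $0<c_l\leq2^{1-l}$ for $l\geq1$, define $C=\{\sum_la_lc_l:a_l\in\{0,1\}\}$ and, for $y\in\R^d$,
\[
F(y)=\sum_{i=1}^d\sum_{j\geq0}c_{jd+i}\,\beta_j(y_i),\qquad
H(y)=\sum_{i=1}^d\sum_{j\geq0}c_{jd+i}\min\{\beta_j(y_i),1-\beta_j(y_i)\}.
\]
The coefficients are $O(2^{-jd})$. For $d$ large, $F$ is therefore $C^p$. Moreover $F,H\in\Cc$, by Lemma~\ref{lem:express}(d) and composition with the projection onto $[0,1]$. We have $F(Z^d)=C$, and both $\nabla F$ and $H$ vanish on $Z^d$.

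For (a), take $c_l=2^{-l}$. Then $C=[0,1]$ and $0\leq F\leq1$.

For (b), take $c_l=2^{-l}+4^{-l}$. Since $c_l>\sum_{i>l}c_i$, the first $l$ digits determine $2^l$ disjoint intervals of length $2^{-l}+4^{-l}/3$. So $C$ is a Cantor set of measure one. Rounding each $\beta_j(y_i)$ to $0$ or $1$ shows that $\dist(F(y),C)\leq H(y)$. Therefore
\[
\dist(x,C)=\min_{y\in[0,1]^d}\big(|x-F(y)|+H(y)\big),
\]
and this function belongs to $\Cc$. Every neighborhood of a point of $C$ contains a gap, on which both slopes $\pm1$ occur. So the Clarke subdifferential equals $[-1,1]$ on $C$, and the chain rule fails along the curve $t\mapsto t$.

For (c), take $F$ as in (a), and apply (O3) to $g(x,y)=x+2|x-F(y)|$. For $x\in[0,1]$, the minimum equals $x$ and is attained at some $y\in Z^d$ with $F(y)=x$. There $\partial^cg(x,y)=[-1,3]\times\{0\}$. By Fact~\ref{fact:clarke} and (O3), $[-1,3]\subset D(x)$.
\end{proof}

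\begin{remark}
The definable primitives are no exception to the criterion. Let $f$ be any $\varnothing$-program, for example a locally Lipschitz definable function. Every function generated from $f$ is again a $\varnothing$-program, and so is path differentiable. Theorem~\ref{thm:converse} then shows that $\{f\}$ satisfies \eqref{eq:RA}.
\end{remark}

\end{document}
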